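# A Vertex-Cover Limit on Extrapolating from Factorial Experiments When Confounders Have Limited Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial experiment sets every treatment, whereas a single-treatment effect leaves all treatments but one at their natural values. Duarte (2024) derived bounds on this effect from factorial and observational data, allowing one hidden variable to act on all treatments and the outcome. This paper asks how far such bounds can be narrowed by limiting the reach of confounders. I consider any number of binary treatments that do not cause one another, an outcome in $[0,1]$, and independent confounders, each acting on the outcome and on a specified set of at most $s$ treatments. Common causes of the treatments alone are unrestricted. The worst-case width of the identified set then lies between $\kappa/2$ and $108\sqrt s\,\kappa$, where $\kappa$ is a weighted vertex-cover number computed from the confounding structure and the natural treatment distribution. Both ends are attained up to absolute constants. For two treatments, a binary outcome and pairwise confounding, Duarte's bounds remain sharp for all outcome data exactly when the treatments are independent. In that setting I also give improved closed-form bounds, and data for which the effect can be $1/12$ or $-1/12$ but cannot be zero.

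## 1 Introduction

Factorial designs let researchers study several treatments in one trial. Decisions, however, often concern one treatment, with the others chosen as usual. Duarte (2024) showed that the effect relevant to such a decision is not identified, even when observational data supplement the trial, and called the resulting error *F-bias*. The linear program behind his bounds allows a single confounder to affect both treatments and the outcome. His introductory example instead has a separate confounder for each treatment. I study how much this difference is worth.

Consider a hospital that uses drugs $A$ and $B$. A kidney condition affects survival and the prescription of $A$. An independent heart condition affects survival and the prescription of $B$. Ward habits affect both prescriptions, but affect survival only through them. Every pair of observed variables is confounded, and none of these causes is recorded. Now suppose that almost every patient receives both drugs or neither. Then the heart condition can rarely decide whether $B$ is given, because it would change one prescription without changing the other. So $B$ is nearly unconfounded, and the factorial experiment nearly determines the effect of $A$ alone.

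I show that this is essentially the only way in which limited reach helps in the worst case. Join two treatment profiles when they differ in some treatment other than $A$ and one confounder reaches every treatment on which they differ. Let $\kappa$ be the least probability that must be discarded so that no two remaining profiles are joined. There are always two indistinguishable models whose effects differ by at least $\kappa/2$. Conversely, if confounders are independent and each reaches at most $s$ treatments, F-bias is at most $54\sqrt s\,\kappa$. This holds for any number of treatments and confounders, and the order $\sqrt s$ cannot be reduced.

Point identification from joint interventions has been studied graphically by Lee et al. (2020), and under additive Gaussian noise by Jeunen et al. (2022). Duarte et al. (2024) compute bounds numerically for a given discrete graph and dataset, and Bellot (2026) gives a graphical criterion for such problems to be linear. That pairwise and joint confounding define different models is known (Fritz, 2012; Steudel and Ay, 2015; Evans, 2016). The argument above, for perfectly correlated treatments, comes from that literature. My proofs also copy latent variables, as in the inflation technique of Wolfe et al. (2019). The contribution here is a two-sided bound on the width that covers every confounding structure and treatment distribution.

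The main tool is an isoperimetric inequality for the read-$s$ families of Gavinsky et al. (2015), in which each independent input affects at most $s$ outputs. Covariance inequalities (Kela et al., 2020) show that $k$ fair bits with no cause common to all must disagree with probability at least of order $1/k$. The correct order is $k^{-1/2}$, as in Harper's (1966) inequality. The version proved here depends on the reach of the inputs and not on their number. I have not seen it elsewhere, although martingale proofs of isoperimetric inequalities are well established (Eldan and Gross, 2022).

Section 2 states the lower and upper bounds. Section 3 gives closed-form bounds for two treatments and a sensitivity analysis. Section 4 presents two examples. Proofs are in the supplementary material.

## 2 Extrapolation problem

### 2.1 Non-identifiability result

Let $X=(X_1,\dots,X_k)\in\{0,1\}^k$, $k\ge2$, be the natural treatments. Write $X=(A,B)$, where $A=X_1$ is the focal treatment and $B$ is the *background*. Potential outcomes $Y_x=Y_{a,b}$ lie in $[0,1]$, and $Y=Y_X$. The data are the law of $(X,Y)$ and the law of each $Y_x$, all for the same population. Let $p$ be the law of $X$, and put $p(b)=\Pr(B=b)$ and $\mu_x=\mathbb E Y_x$. The target and its usual substitute are

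$$\tau=\mathbb E[Y_{1,B}-Y_{0,B}],\qquad \bar\tau=\sum_b p(b)(\mu_{1,b}-\mu_{0,b}).$$

The second is the population average marginal component effect (de la Cuesta et al., 2022). It is identified, and $\bar\tau-\tau$ is its F-bias.

A *confounding structure* is a nonempty family $\mathcal H$ of nonempty subsets of $[k]=\{1,\dots,k\}$. Its *reach* is $s=\max_{J\in\mathcal H}|J|$. A model with this structure has mutually independent real latent variables $W$, $V$ and $U_J$ ($J\in\mathcal H$), with

$$X_i=f_i\big(W,(U_J)_{J\ni i}\big),\qquad Y_x=h_x\big(V,(U_J)_{J\in\mathcal H}\big).\tag{1}$$

The functions and latent distributions are arbitrary. Because $W$ acts on all treatments, every $p$ is compatible with every structure. Duarte's linear program corresponds to *joint confounding*, $\mathcal H=\{\{1,2\}\}$. The hospital example has *pairwise confounding*, $\mathcal H=\{\{1\},\{2\}\}$.

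The *worst-case width* $\omega(p)$ is the supremum of $|\tau-\tau'|$ over pairs of models (1) that have treatment law $p$ and produce the same data. The bounds of Manski (1990) give $\omega(p)\le1$.

Define a graph $G$ on $\{0,1\}^k$. Two profiles are adjacent if their backgrounds differ and some $J\in\mathcal H$ contains all coordinates on which the profiles differ. A *vertex cover* is a set of profiles that meets every edge. Put

$$\kappa(p)=\min\{\Pr(X\in C): C\text{ is a vertex cover of }G\}.$$

Under joint confounding, $\kappa=1-\max_b p(b)$. Under pairwise confounding, $\kappa$ is the error rate of the best predictor of $B$ from $A$.

**Theorem 2.1 (Lower bound).** *Fix any structure $\mathcal H$, any $p$, any $0<\gamma\le1/2$, and any numbers $\mu_x\in[\gamma,1-\gamma]$. There are two models (1) with binary outcomes such that, in both,*

$$X\sim p,\qquad \Pr(Y_x=1)=\mu_x,\qquad \Pr(X=x,Y=1)=p(x)\mu_x,$$

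*and whose single-treatment effects differ by at least $\gamma\kappa(p)$. In particular, $\omega(p)\ge\kappa(p)/2$.*

In these models the observational and experimental means agree at every observed profile. Such agreement therefore does not justify extrapolation.

### 2.2 Structural assumptions that limit F-bias

**Theorem 2.2 (Upper bound).** *In every model (1) of reach $s$,*

$$|\tau-\bar\tau|\le54\sqrt s\,\kappa(p).$$

*If $s=1$, then $|\tau-\bar\tau|\le4\kappa(p)$, and the constant $4$ is best possible.*

The two theorems immediately give the following.

**Corollary 2.3.** *For every structure of reach $s$ and every $p$,*

$$\tfrac12\kappa(p)\le\omega(p)\le108\sqrt s\,\kappa(p).$$

*In particular, $\tau$ is point-identified for all compatible outcome data if and only if no two profiles of positive probability are adjacent. In that case $\tau=\bar\tau$.*

If every profile has positive probability, this condition says that no confounder of the outcome reaches a background treatment. That is one of Duarte's sufficient conditions (his Figure 4b), so it is also necessary among structures (1). Without positivity there are other cases. For example, $\tau=\bar\tau$ if $s=1$ and all units naturally take the same number of treatments.

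The lower end of Corollary 2.3 is attained up to a constant. If $p$ is uniform and some confounder reaches a background treatment, flipping that treatment gives a perfect matching of $G$. Hence $\kappa\ge1/2$ and $\omega\le2\kappa$. The upper end is attained by treatments that are usually given as a bundle.

**Theorem 2.4 (Bundled treatments).** *Let $k\ge4$, and let $\mathcal H$ consist of all sets of $k-1$ treatments. For $0<\varepsilon\le1$, let $\mathcal P_\varepsilon$ be the set of full-support laws with $\Pr(X\notin\{\mathbf 0,\mathbf 1\})\le\varepsilon$. Then $\kappa(p)\le\varepsilon$ on $\mathcal P_\varepsilon$, and*

$$\tfrac5{16}\min\{1,\varepsilon\sqrt k\}\le\sup_{p\in\mathcal P_\varepsilon}\omega(p)\le108\min\{1,\varepsilon\sqrt k\}.$$

This structure excludes only a confounder that reaches all $k$ treatments. That exclusion guarantees a vanishing width exactly when $\varepsilon\sqrt k\to0$. Taking $\varepsilon=k^{-1/2}$ shows that the factor $\sqrt s$ is necessary.

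## 3 Partial Identification

### 3.1 Closed-form bounds

Let $k=2$ and let outcomes be binary. Write

$$p_{ab}=\Pr(A=a,B=b),\quad q_{ab}=\Pr(A=a,B=b,Y=1),\quad z_{ab}=\Pr(Y_{a,b}=1,B=b).$$

Then $\tau=z_{10}+z_{11}-z_{00}-z_{01}$. With $a'=1-a$, joint confounding gives

$$\max\{q_{ab},\ \mu_{ab}+p(b)-1\}\le z_{ab}\le\min\{q_{ab}+p_{a'b},\ \mu_{ab}\}.\tag{2}$$

Indeed, the only constraints are $0\le z_{ab}-q_{ab}\le p_{a'b}$ and $0\le\mu_{ab}-z_{ab}\le1-p(b)$. The four potential outcomes can be drawn independently given $X$, so the four intervals can be combined freely. Their signed sum is the solution of Duarte's linear program.

For pairwise confounding, let $p(b\mid c)=\Pr(B=b\mid A=c)$ and define

$$\ell_b(\mu)=\sum_c\Pr(A=c)\max\{0,\mu+p(b\mid c)-1\},\qquad u_b(\mu)=\sum_c\Pr(A=c)\min\{\mu,p(b\mid c)\},$$

summing over values $c$ of positive probability.

**Theorem 3.1.** *Suppose $A,B,Y$ are binary and confounding is pairwise.*

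1. *The following bounds hold, and are never wider than (2):*
$$\max\{q_{ab},\ \ell_b(\mu_{ab})\}\le z_{ab}\le\min\{q_{ab}+p_{a'b},\ u_b(\mu_{ab})\}.\tag{3}$$
2. *If only $p$ and the factorial means are known, the identified set for $\tau$ is exactly*
$$\Big[\sum_b\{\ell_b(\mu_{1b})-u_b(\mu_{0b})\},\ \sum_b\{u_b(\mu_{1b})-\ell_b(\mu_{0b})\}\Big].$$
3. *Given $p$, the bounds on $\tau$ from (2) are sharp for all compatible outcome data if and only if $A$ and $B$ are independent.*

I do not claim that (3) is sharp when observational outcomes are recorded. Section 4 shows that the identified set need not then be an interval.

### 3.2 Sensitivity Analysis

Limited reach may be credible for most units but not all. Following the mixture approach of Bonvini and Kennedy (2022), one can exempt a fraction of the population.

**Corollary 3.2.** *Suppose a fraction $1-\theta$ of the population follows a model (1) of reach $s$, while the rest has an arbitrary joint law of $X$ and the potential outcomes. With all quantities computed for the whole population,*

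$$|\tau-\bar\tau|\le54\sqrt s\,\kappa(p)+4\theta.$$

*For $s=1$ the bound is $4\kappa(p)+4\theta$.*

## 4 Examples

Both examples use population probabilities and two treatments.

In the first, each treatment has probability $1/2$, and they disagree with probability $\varepsilon$. Let $\mu_{1b}=0.6$, $\mu_{0b}=0.4$ and $q_{ab}=p_{ab}\mu_{ab}$, so that $\bar\tau=0.2$. The bounds on $\tau$ are as follows.

| $\varepsilon$ | Joint confounding, from (2) | Pairwise confounding, from (3) |
|---|---|---|
| 0.50 | $[-0.400,\ 0.600]$ | $[-0.400,\ 0.600]$ |
| 0.20 | $[-0.320,\ 0.600]$ | $[-0.120,\ 0.480]$ |
| 0.10 | $[-0.260,\ 0.600]$ | $[0.040,\ 0.340]$ |
| 0.01 | $[-0.206,\ 0.600]$ | $[0.184,\ 0.214]$ |

The joint bounds contain zero throughout. The pairwise bounds determine the sign at $\varepsilon=0.1$ and shrink to a point as $\varepsilon\to0$.

The second example has the following data.

| $(a,b)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
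|---|---|---|---|---|
| $p_{ab}$ | $1/3-\eta$ | $1/3+\eta$ | $\eta$ | $1/3-\eta$ |
| $q_{ab}$ | $3p_{00}/4$ | $1/3$ | $0$ | $p_{11}$ |
| $\mu_{ab}$ | $3/4$ | $1/2$ | $0$ | $1$ |

**Theorem 4.1.** *Suppose $A,B,Y$ are binary, confounding is pairwise, and the data are as above with $0\le\eta\le1/500$. The identified set for $\tau$ contains $-1/12$ and $1/12$, but no point of $[-1/20,1/20]$. For $\eta=0$ it equals $\{-1/12,1/12\}$.*

For $\eta>0$, all four treatment profiles occur. The data establish that $A$ has an average effect while leaving its sign open. Reporting only the sharp endpoints would hide this conclusion.

## 5 Discussion

The value of limiting the reach of confounders can be assessed from the natural treatment distribution, before any outcome is collected. If $\kappa$ is large, no method that uses only these data and assumptions can guarantee narrow bounds. If $\sqrt s\,\kappa$ is small, the population-weighted factorial effect is close to the single-treatment effect.

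These results rely on independent latent variables and on treatments that do not cause one another. The constant $54$ is not optimized, so (3) is preferable for two treatments and a binary outcome. An exact description of the identified set under pairwise confounding, for all outcome data, remains open.

# Supplementary material

Throughout, a *sign* is a uniform random element of $\{-1,1\}$.

## A Non-identifiability results

**Proof of Theorem 2.1.** Start with the greedy procedure of Bar-Yehuda and Even (1981). Give each profile the residual mass $p(x)$. While some edge $e$ has positive residual at both ends, subtract the smaller residual $w_e$ from both. Let $o(e)$ be an endpoint whose residual becomes zero. The profiles $o(e)$ are distinct.

Put $\nu=\sum_e w_e$. At termination, the profiles with zero residual form a vertex cover of probability at most $2\nu$. Hence $\kappa\le2\nu$.

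*Model specification.* For each selected edge $e$, choose $J\in\mathcal H$ containing the coordinates on which its endpoints differ, and include an independent sign $\sigma_e$ in $U_J$. Let $W$ equal the edge $e$ with probability $2w_e$, and the profile $x$ with probability equal to its final residual.

If $W=x$, set $X=x$. If $W=e$, set $X=o(e)$ when $\sigma_e=1$, and let $X$ be the other endpoint otherwise. Only coordinates in $J$ use $\sigma_e$, so (1) holds. Moreover $X\sim p$, and

$$\mathbb E[\sigma_e\mathbf 1\{X=x\}]=\begin{cases}w_e,&x=o(e),\\-w_e,&x\text{ is the other endpoint of }e,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

Let $V$ be uniform on $(0,1)$, and index the two models by $\xi=\pm1$. If $(1-a,b)=o(e)$ for a selected edge $e$, which is then unique, put

$$Y_{a,b}=\mathbf 1\{V\le\mu_{a,b}+\xi\gamma(2a-1)\sigma_e\}.$$

For every other profile, put $Y_x=\mathbf 1\{V\le\mu_x\}$.

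*Data.* Both models have factorial means $\mu_x$. If $(1-a,b)=o(e)$, then $(a,b)$ is not an endpoint of $e$, because the endpoints have different backgrounds. So (4) gives $\Pr(X=x,Y=1)=p(x)\mu_x$ for every $x$.

*Single-treatment effects.* If $b$ is the background of $o(e)$, then (4) gives $\mathbb E[\sigma_e\mathbf 1\{B=b\}]=w_e$. Therefore

$$\tau=\sum_{a,b}(2a-1)\,\mathbb E[Y_{a,b}\mathbf 1\{B=b\}]=\bar\tau+\xi\gamma\nu.$$

The two effects differ by $2\gamma\nu\ge\gamma\kappa$. ∎

**Proof of Theorem 2.4.** The profiles $\mathbf 0$ and $\mathbf 1$ are not adjacent, so the remaining profiles form a vertex cover. Thus $\kappa\le\varepsilon$. The upper bound follows from Theorem 2.2, proved in Appendix B, and from $\omega\le1$.

For the lower bound, let $m\in\{k-1,k\}$ be even. For $j\le m$, let the confounder $U_{[k]\setminus\{j\}}$ be a sign $\sigma_j$. Put $\Sigma=\sum_{j\le m}\sigma_j$. Then

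$$t:=\Pr(\Sigma=0)=\binom m{m/2}2^{-m}\le\min\{3/8,(m+1)^{-1/2}\}\le\min\{3/8,k^{-1/2}\}.$$

Let $\rho=\frac12\min\{1,\varepsilon\sqrt k\}$. The variable $W$ selects one of two mechanisms.

- With probability $\rho$, set $X_i=\mathbf 1\{\sum_{j\le m,\,j\ne i}\sigma_j>0\}$. Since $\Sigma$ is even, $X=\mathbf 1$ if $\Sigma>0$ and $X=\mathbf 0$ if $\Sigma<0$. If $\Sigma=0$, then $X$ has exactly $m/2$ ones, hence at least two ones and two zeros.
- Otherwise, $W$ itself draws $X$ from a full-support law with mass at most $\varepsilon/2$ outside $\{\mathbf 0,\mathbf 1\}$.

As $\rho t\le\varepsilon/2$, the law of $X$ lies in $\mathcal P_\varepsilon$. For $\xi=\pm1$, set

$$Y_{1,\mathbf 0}=Y_{0,\mathbf 1}=\mathbf 1\{\xi\Sigma<0\},$$

and set all other potential outcomes to zero. The factorial laws do not depend on $\xi$, by symmetry. The profiles $(1,\mathbf 0)$ and $(0,\mathbf 1)$ occur only under the second mechanism, where $X$ is independent of $\Sigma$. So the observational laws also agree.

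Finally,

$$\tau=\Pr(B=\mathbf 0,\xi\Sigma<0)-\Pr(B=\mathbf 1,\xi\Sigma<0).$$

The first mechanism contributes $\xi\rho(1-t)/2$, and the contribution of the second does not depend on $\xi$. The effects differ by $\rho(1-t)\ge5\rho/8$. ∎

## B Partial identification results

**Lemma B.1 (Isoperimetric inequality).** *Let $\sigma_1,\sigma_2,\dots$ be independent signs, and let $J_j\subseteq[k]$ satisfy $|J_j|\le s$, where $s\ge1$. For $i\in[k]$, let the event $E_i$ depend only on $\{\sigma_j:i\in J_j\}$. Put $T=\{i:E_i\text{ occurs}\}$, and let $D$ be the event that $T$ is nonempty and contained in some $J_j$. Then*

$$\Pr(T=\emptyset)\Pr(T\ne\emptyset)\le5\sqrt s\,\Pr(D).$$

**Proof.** The left side is the variance of $f=\mathbf 1\{T\ne\emptyset\}$.

*Step 1: a truncated martingale.* Let $\mathcal F_j$ be generated by the first $j$ signs, and put $M_j=\mathbb E[f\mid\mathcal F_j]$ and $M_\infty=f$. Then $M_j-M_{j-1}=d_j\sigma_j$, where $d_j$ is $\mathcal F_{j-1}$-measurable and $|d_j|\le1/2$.

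Let $N\le\infty$ be the first $j$ with $\sum_{l\le j}d_l^2\ge1/4$. Define

$$g_j=d_j\mathbf 1\{j\le N\},\qquad Q=\sum_jg_j^2\le\tfrac12,\qquad v=\mathbb EQ=\operatorname{Var}M_N.$$

Each $g_j$ is $\mathcal F_{j-1}$-measurable. The conditional variance of $f$ given $\mathcal F_N$ is zero on $\{N=\infty\}$, and at most $1/4\le Q$ on $\{N<\infty\}$. Therefore

$$\operatorname{Var}f\le2v.\tag{5}$$

*Step 2: restriction to $D$.* We have $\mathbb E[fg_j\sigma_j]=\mathbb Eg_j^2$. Neither $g_j$ nor the event $\{T\not\subseteq J_j\}=\bigcup_{i\notin J_j}E_i$ depends on $\sigma_j$. So this event contributes zero to the expectation, and

$$\mathbb Eg_j^2=\mathbb E\big[\mathbf 1\{\emptyset\ne T\subseteq J_j\}\,g_j\sigma_j\big].$$

For nonempty $S\subseteq[k]$, put

$$L_S=\sum_{j:S\subseteq J_j}g_j\sigma_j,\qquad Q_S=\sum_{j:S\subseteq J_j}g_j^2.$$

The first series converges almost surely and in $L^2$. Summing the preceding identity over $j$ gives $v=\mathbb E[\mathbf 1_DL_T]$.

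Let $\delta=\Pr(D)$. If $\delta=0$, then $v=0$ and the lemma follows. Otherwise put $r=v/\delta=\mathbb E[L_T\mid D]$.

*Step 3: exponential moments.* Since $\cosh y\le e^{y^2/2}$, the partial sums of $\pm\lambda L_S-\lambda^2Q_S/2$ exponentiate to supermartingales. Fatou's lemma gives $\mathbb E[\cosh(\lambda L_S)e^{-\lambda^2Q_S/2}]\le1$. Using $Q_S\le1/2$,

$$e^{-\lambda^2/4}\,\mathbb E[\cosh(\lambda L_S)-1]\le\mathbb E\big[(\cosh(\lambda L_S)-1)e^{-\lambda^2Q_S/2}\big]\le\mathbb E\big[1-e^{-\lambda^2Q_S/2}\big]\le\frac{\lambda^2}2\mathbb EQ_S.$$

Each $J_j$ has at most $2^s$ subsets, so $\sum_SQ_S\le2^sQ$. Jensen's inequality, conditionally on $D$, now yields

$$\delta\,(\cosh(\lambda r)-1)\le\sum_S\mathbb E[\cosh(\lambda L_S)-1]\le2^{s-1}\lambda^2e^{\lambda^2/4}v.$$

Substituting $\lambda=2r$ and $v=r\delta$ gives

$$\cosh(2r^2)-1\le2^{s+1}r^3e^{r^2}.$$

Suppose $r>\frac52\sqrt s$. Then $\cosh(2r^2)-1\ge e^{2r^2}/4$ and $2^s\le e^{r^2/5}$, so $e^{4r^2/5}\le8r^3$. But $e^{4r^2/5}/r^3$ is increasing for $r\ge5/2$, and it exceeds $8$ at $r=5/2$ because $e^5>125$. This contradiction shows that $v\le\frac52\sqrt s\,\delta$, and (5) completes the proof. ∎

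**Lemma B.2.** *Consider a model (1) with $W$ constant. Let $C$ be a vertex cover of $G$, let $\delta=\Pr(X\in C)$, and let $B'$ be an independent copy of $B$. Then $\Pr(B\ne B')\le27\sqrt s\,\delta$. If $s=1$, then $\Pr(B\ne B')\le2\delta$.*

**Proof.** Represent each $U_J$ as a function of its own infinite sequence of independent signs. List all these signs in one sequence, and put $J_j=J$ when $\sigma_j$ belongs to $U_J$.

*Step 1: one background.* Let $\pi_b=\Pr(B=b)$. I claim that

$$\pi_b(1-\pi_b)\le6\sqrt s\,\delta.\tag{6}$$

If both $(0,b)$ and $(1,b)$ lie in $C$, then $\pi_b\le\delta$ and (6) holds. Otherwise apply Lemma B.1 to

$$E_1=\{(A,b)\in C\},\qquad E_i=\{X_i\ne b_i\}\quad(i\ge2).$$

On $D$ we have $X\in C$. This is immediate if $T=\{1\}$. In the remaining case $B\ne b$. Choose $a$ with $(a,b)\notin C$, taking $a=A$ when possible. The profiles $X$ and $(a,b)$ differ exactly on $T$, so they are adjacent, and $C$ must contain $X$.

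Thus $\Pr(D)\le\delta$. Also $\pi_b\le\Pr(T=\emptyset)+\delta$ and $1-\pi_b\le\Pr(T\ne\emptyset)$. Hence $\pi_b(1-\pi_b)\le5\sqrt s\,\delta+\delta$, which proves (6).

*Step 2: all backgrounds.* Let $\pi=\max_b\pi_b$. If $\pi\ge1/3$, then

$$\Pr(B\ne B')\le1-\pi^2\le4\pi(1-\pi)\le24\sqrt s\,\delta.$$

If $\pi<1/3$, reveal the signs in order. The quantity $\max_b\Pr(B=b\mid\mathcal F_j)$ tends to one almost surely, and at most doubles at each step. At the first time $n$ that it is at least $1/3$, it therefore lies in $[1/3,2/3]$.

Given $\mathcal F_n$, the remaining signs are independent, so (6) applies conditionally. It gives $2/9\le6\sqrt s\,\Pr(X\in C\mid\mathcal F_n)$. Taking expectations yields $1\le27\sqrt s\,\delta$, which suffices.

*Step 3: reach one.* Here the treatments are independent, and those reached by no confounder are constant. Condition on $A=a$ and restrict attention to the background coordinates that some confounder reaches. Let $I$ be the set of their values for which $X\notin C$. No two elements of $I$ differ in exactly one coordinate.

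Let $t_i\le1/2$ be the probability of the less likely value of $X_i$. I claim that $2\Pr(I)-1\le\prod_i(1-2t_i)$. This is trivial with no coordinates. Otherwise, let $I_0$ and $I_1$ be the sections of $I$ at the more and less likely values of coordinate $i$. They are disjoint, so

$$\Pr(I)\le(1-t_i)\Pr(I_0)+t_i(1-\Pr(I_0)).$$

Equivalently, $2\Pr(I)-1\le(1-2t_i)(2\Pr(I_0)-1)$, and induction proves the claim. Since $1-2t_i\le t_i^2+(1-t_i)^2$, we obtain

$$1-2\Pr(X\in C\mid A=a)\le\Pr(B=B').$$

Averaging over $a$ finishes the proof. ∎

**Proof of Theorem 2.2.** Let $U'$ be an independent copy of $U=(U_J)$, and let $B'$ be the background generated by $(W,U')$. It has the law of $B$ and is independent of the potential outcomes. Hence $\bar\tau=\mathbb E[Y_{1,B'}-Y_{0,B'}]$, and

$$|\tau-\bar\tau|\le2\Pr(B\ne B').\tag{7}$$

Take a vertex cover of probability $\kappa$, apply Lemma B.2 conditionally on $W$, and average. This gives both bounds.

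To see that $4$ is optimal, take two treatments with pairwise confounding. Let $B=U_{\{2\}}$ be Bernoulli with mean $t\le1/2$, independent of $A$. Put $Y_{1,b}=1-Y_{0,b}=\mathbf 1\{b=U_{\{2\}}\}$. Then $\kappa=t$ and $\tau-\bar\tau=4t(1-t)$. Let $t\to0$. ∎

**Proof of Theorem 3.1.** Abbreviate the two confounders as $U_1$ and $U_2$.

*Part 1.* Let $A'=f_1(W,U_1')$, where $U_1'$ is an independent copy of $U_1$. Then $(A',B)\sim p$, and $A'$ is independent of the potential outcomes. Given $A'=c$, the events $\{Y_{a,b}=1\}$ and $\{B=b\}$ have probabilities $\mu_{ab}$ and $p(b\mid c)$. The Fréchet bounds on their intersection, averaged over $c$, give

$$\ell_b(\mu_{ab})\le z_{ab}\le u_b(\mu_{ab}).\tag{8}$$

Together with (2), this proves (3). Since $\ell_b(\mu)\ge\mu+p(b)-1$ and $u_b(\mu)\le\mu$, the interval (3) lies inside (2).

*Part 2.* By (8), the stated interval contains $\tau$. Conversely, take $A=W$, let $U_2$ be uniform on $(0,1)$, and put $B=\mathbf 1\{U_2\le p(1\mid W)\}$. Let $Y_{a,b}$ indicate that $U_2$ lies in an interval of length $\mu_{ab}$. As this interval slides from one end of $(0,1)$ to the other, $z_{ab}$ moves continuously between the two endpoints of (8). The four intervals can be placed separately.

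*Part 3.* If $A$ and $B$ are independent, take $A=U_1$ and $B=U_2$. Using $V$, generate the potential outcomes with any desired conditional law given $(U_1,U_2)$. This reproduces every jointly confounded model with treatment law $p$.

If they are dependent, some $b$ has $p(b\mid1)<p(b)<p(b\mid0)$. Use the model of Part 2 with $\mu_{1b}=p(b)$, placing its interval at the end that maximizes $z_{1b}$. Set the other potential outcomes to zero. Then $\tau=z_{1b}$ and $q_{1b}=p_{1b}$, so the upper bound from (2) is $p(b)$. But (8) gives $\tau\le p_{1b}+\Pr(A=0)p(b)<p(b)$. ∎

**Proof of Corollary 3.2.** Generate a unit from each component independently, and select one of them with a random label. Draw a second, independent label. If it selects the structured component, generate $B'$ from $(W,U')$ as above. Otherwise take $B'$ from a fresh unit of the other component.

Then $B'$ has the population law of $B$ and is independent of the selected unit's potential outcomes, so (7) holds. With probability at least $1-2\theta$, both labels select the structured component. Its treatment law $p_0$ satisfies $(1-\theta)p_0(C)\le p(C)$ for every set $C$. Lemma B.2 therefore gives $\Pr(B\ne B')\le2\theta+27\sqrt s\,\kappa(p)$, and $\Pr(B\ne B')\le2\theta+2\kappa(p)$ when $s=1$. ∎

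## C The disconnected example

**Proof of Theorem 4.1.** The data give $\Pr(A=1)=\Pr(B=0)=1/3$, $z_{10}=0$ and $z_{11}=2/3$. By (2), $|z_{00}-1/4|\le3\eta/4$.

*Two compatible models.* Let $U$ be uniform on $(0,1)$. In both models, put $Y_{0,1}=\mathbf 1\{U>1/2\}$, $Y_{1,0}=0$ and $Y_{1,1}=1$. Let $Y_{0,0}$ be an independent Bernoulli variable with mean $3/4$.

- In the first model, $U_1=U$ and $B=W$. Set $A=1$ exactly when $U\le1/2-3\eta/2$ if $W=1$, and exactly when $U\le3\eta$ if $W=0$.
- In the second, $U_2=U$ and $A=W$. Set $B=0$ exactly when $U\le1/2-3\eta/2$ if $W=0$, and exactly when $U\le3\eta$ if $W=1$.

Both reproduce the table and have $z_{00}=1/4$. The first has $z_{01}=1/3$, so $\tau=1/12$. The second has $z_{01}=1/2$, so $\tau=-1/12$.

*Excluded values.* Take any compatible model. Put $\alpha=\Pr(A=1\mid U_1)$ and $\beta=\Pr(B=0\mid U_2)$. These are independent with mean $1/3$.

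Let $Z=\{Y_{0,1}=0\}$, an event of probability $1/2$ determined by $(U_1,U_2,V)$. Given these variables, the profile $(1,0)$ has probability at least $\alpha+\beta-1$, and $(0,1)$ has probability at least $1-\alpha-\beta$. Since $p_{10}=\eta$ and $p_{01}-q_{01}=\eta$,

$$\mathbb E(\alpha+\beta-1)_+\le\eta,\qquad \mathbb E[(1-\alpha-\beta)_+\mid Z]\le2\eta.\tag{9}$$

Draw $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ independently from the conditional law of $(\alpha,\beta)$ given $Z$. Each conditional marginal has density at most $2$ relative to its unconditional law. So $(\alpha_1,\beta_2)$ has density at most $4$ relative to the law of $(\alpha,\beta)$. Writing

$$\alpha_1-\alpha_2=(\alpha_1+\beta_2-1)+(1-\alpha_2-\beta_2)$$

and using (9), we get $\mathbb E(\alpha_1-\alpha_2)_+\le6\eta$. Consequently,

$$\operatorname{Cov}(\alpha,\beta\mid Z)=\tfrac12\mathbb E[(\alpha_1-\alpha_2)(\beta_1-\beta_2)]\ge-\tfrac12\mathbb E|\alpha_1-\alpha_2|\ge-6\eta.$$

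Let $\bar\beta=\mathbb E[\beta\mid Z]$. By (9), $\mathbb E[\alpha\mid Z]\ge1-\bar\beta-2\eta$. Hence

$$\tfrac29=2\,\mathbb E[\alpha\beta]\ge\mathbb E[\alpha\beta\mid Z]\ge\bar\beta(1-\bar\beta)-8\eta,$$

that is, $(\bar\beta-1/2)^2\ge1/36-8\eta$. Finally, $z_{01}=\Pr(B=1)-\Pr(Z,B=1)=1/6+\bar\beta/2$. Thus $\tau=\frac12(\frac12-\bar\beta)+(\frac14-z_{00})$, and

$$|\tau|\ge\tfrac12\sqrt{\tfrac1{36}-8\eta}-\tfrac34\eta.$$

The right side exceeds $1/20$ for $\eta\le1/500$. At $\eta=0$ it equals $1/12$, while (2) gives $1/3\le z_{01}\le1/2$ and so $|\tau|\le1/12$. ∎
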